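\documentclass[onecolumn,11pt,journal]{IEEEtran}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ntr}{\overline{tr}}
\DeclareMathOperator{\Sym}{Sym}
\newcommand{\opt}{\mathsf{opt}_k}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}
\title{Optimal Learning of $k$-qubit Quantum Operators\\ via Reversible Tomography}
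\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many labeled $d$-qubit states are needed to find a nearly best classifier that reads only $k$ qubits, in the quantum probably approximately correct (QPAC) model. Heidari and Szpankowski stated the bound $O(k4^k\epsilon^{-2}\log d)$, in which the cost of learning a $k$-qubit measurement multiplies the cost of locating its qubits.

We prove that the two costs add. At any fixed confidence and for all $1\le k\le d$, the sample complexity is $\Theta\big((4^k+\log\binom dk)/\epsilon^2\big)$. More generally, if the best loss is at most $\lambda$ and the failure probability is $\delta$, the optimal expected number of samples is $\Theta\big(\frac{\lambda+\epsilon}{\epsilon^2}(4^k+\log\binom dk+\log\frac1\delta)\big)$. The upper bounds are attained by an explicit algorithm with $\binom dk\,\mathrm{poly}(d,2^k,1/\epsilon,1/\delta)$ gates. It runs optimal tomography on one subsystem after another, undoes each run, and reuses the same samples. We also show that measuring the samples one at a time requires $\Omega(8^k/\epsilon^2)$ of them.
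\end{abstract}

\section{Introduction}
A small quantum device that classifies the states of a large system has to choose which qubits to read and how to measure them. \citet{HS23} formalized this task as learning $k$-qubit operators on $d$ qubits in the QPAC model of \citet{HPS21}. The learner receives independent labeled states from an unknown source. It must output a measurement whose error probability is within $\epsilon$ of the best one acting on $k$ qubits.

The classical version is the learning of $k$-juntas. There are at most $\binom dk2^{2^k}$ of them, so $O((2^k+\log\binom dk)/\epsilon^2)$ examples suffice. The two terms add because one data set serves every candidate set of coordinates.

Quantum data cannot be reused so freely. If the relevant qubits are known, tomography finds a good measurement from $O(4^k/\epsilon^2)$ samples. But tomography of one subsystem destroys the information held by those that overlap it. Classical shadows avoid the conflict by measuring once for all subsystems, and they pay with a variance exponential in $k$. This factor then multiplies $\log\binom dk$. The main theorem of \citet{HS23} has this product form: it states an excess loss of
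\begin{equation}\label{eq:old}
O\left(\sqrt{\frac{4^k}{n}\log\frac{d^k4^k}{\delta\,(k-1)!}}\right)
\end{equation}
from $n$ samples, with failure probability $\delta$.

\paragraph*{Contributions}
We show that the problem is governed by the sum
\[
\Lambda:=4^k+\log\binom dk=\Theta\Big(4^k+k\log\frac dk\Big).
\]
For fixed $\delta$, Theorem~\ref{thm:main} replaces \eqref{eq:old} by
\begin{equation}\label{eq:new}
O\left(\sqrt{\frac{\opt\,\Lambda}{n}}+\frac{\Lambda}{n}\right),
\end{equation}
where $\opt$ is the best loss in the class. Hence $O(\Lambda/\epsilon^2)$ samples always suffice, and $O(\Lambda/\epsilon)$ suffice when $\opt=0$. Proposition~\ref{prop:lower} gives matching lower bounds. For the expected number of samples the bounds also match in $\delta$. In particular, once $\log\binom dk\ge4^k$, the quantum problem costs only a universal constant times the classical one.

Our algorithm measures many samples jointly, and Proposition~\ref{prop:single} shows that this cannot be avoided in general. Its basic step runs tomography coherently on one subsystem, reads a single biased coin that depends on the estimate, and runs the tomography backwards. The main technical result is that the damage done by this step is proportional to the probability that the coin fires, with a small constant of proportionality (Lemma~\ref{lem:key} and Theorem~\ref{thm:sweep}).

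\subsection{Related Works}
General bounds for learning measurement classes appear in \citep{HPS21,MP23,HS24}, and \citet{DM26} study the advantage of entangled learning rules. \citet{BE24} consider the different problem of learning junta states. Shadow tomography of $N$ observables is now possible with $O(\epsilon^{-2}\log N\log(N/\delta))$ copies \citep{JHL26,GPSTW26}. Applied to a net of constant radius, this solves our problem with $O(\Lambda^2/\epsilon^2)$ samples at fixed confidence.

The closest work is on threshold search, which \citet{BO21} developed from the link between gentle measurement and differential privacy \citep{AR19}. \citet{COPW26} obtained the optimal cost $O(\epsilon^{-2}\log N)$ for searching among $N$ observables. On an $\epsilon$-net of our class this yields $O((4^k\log\frac1\epsilon+\log\binom dk)/\epsilon^2)$ samples at fixed confidence, which is the best general bound we can deduce from the literature. The net has $\binom dk(1/\epsilon)^{\Theta(4^k)}$ elements, so the running time is doubly exponential in $k$. Our result removes the factor $\log\frac1\epsilon$, improves $1/\epsilon^2$ to $(\lambda+\epsilon)/\epsilon^2$ when $\opt\le\lambda$, and spends polynomial time in $2^k$ per subsystem.

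We take two ideas from \citet{COPW26}. One is to measure damage by the excitation energy of \citet{Pickl11}. The other is to charge its growth to the firing probability of a soft threshold test. Their tests are functions of the empirical average of one observable. Ours depend on the whole output of a collective tomography, and this needs a different estimate. The tomography is the measurement of \citet{Hayashi98} applied to a random purification \citep{TWZ25}, as proposed by \citet{PSTW25}. Our analysis of it is a weighted form of the de Finetti argument of \citet{CKMR07}. To locate the optimal loss we use a variant of the quantum OR test \citep{HLM17,BB24}.

\section{Model Formulation}
\noindent\textbf{Notations:} Logarithms are natural unless a base is shown, and implied constants are universal unless $\delta$ is said to be fixed. We put $K=\binom dk$ and $Z=\proj0-\proj1$. The density operators on a space $A$ form the set $\cD(A)$, and $\Sym^n(A)$ is the symmetric subspace of $A^{\otimes n}$. The normalized trace is $\ntr$. Tensor factors equal to the identity are often omitted.

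The Bures distance is $B(\sigma,\tau)=(2-2\|\sqrt\sigma\sqrt\tau\|_1)^{1/2}$. We use its standard properties \citep[Chapter 3]{Watrous18}. It is a metric, it equals the least Euclidean distance between purifications, and partial traces do not increase it. Its square is convex in each argument. For a unit vector $\psi$,
\begin{equation}\label{eq:burespure}
B(\tau,\proj\psi)^2\le2\big(1-\bra\psi\tau\ket\psi\big).
\end{equation}

\subsection{Quantum Learning Model}
A \emph{source} draws a label $y\in\{0,1\}$ with probability $p_y$ and emits it together with a $d$-qubit state $\rho_y$. A sample is therefore a copy of the unknown state
\[
\omega=p_0\,\rho_0\otimes\proj0+p_1\,\rho_1\otimes\proj1 .
\]
A predictor is a measurement $\cM=\{M_0,M_1\}$ on the $d$ qubits. We identify it with the Hermitian contraction $G=M_1-M_0$. Its loss is the probability of a wrong label,
\begin{equation}\label{eq:loss}
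L_\omega(\cM)=\tr\Big[\omega\,\frac{I+G\otimes Z}{2}\Big].
\end{equation}

\begin{definition}[$k$-qubit measurements]
A predictor is a $k$-qubit measurement if $G$ acts as the identity outside some set $J$ of $k$ qubits. The least loss of such a predictor is $\opt$.
\end{definition}

\begin{definition}[QPAC sample complexity]
An $(\epsilon,\delta,\lambda)$-learner outputs, for every source with $\opt\le\lambda$, a description of a predictor whose loss is at most $\opt+\epsilon$ with probability at least $1-\delta$. Let $n(\epsilon,\delta,\lambda)$ be the least fixed number of samples that such a learner needs. A learner may also decide as it goes whether to draw more samples. Let $\bar n(\epsilon,\delta,\lambda)$ be the infimum, over such learners, of the largest expected number of samples on any source.
\end{definition}

Clearly $\bar n\le n$. Since $\opt\le1/2$ always holds, $n(\epsilon,\delta,1/2)$ is the agnostic sample complexity studied by \citet{HS23}.

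\section{Main Results}
The following theorem is proved in Section~\ref{sec:alg}.

\begin{theorem}\label{thm:main}
Let $1\le k\le d$, $0<\alpha<1$ and $0<\delta\le1/4$. For every source, Algorithm~\ref{alg:main} outputs a $k$-qubit measurement $\hat\cM$ such that, with probability at least $1-\delta$,
\[
\sqrt{L_\omega(\hat\cM)}\le\sqrt{\opt}+\alpha .
\]
It draws $O\big((\Lambda+\log\frac1\delta)/\alpha^2\big)$ samples in expectation, and never more than $O(\log\frac1\delta)$ times this bound. It uses $\binom dk\,\mathrm{poly}(d,2^k,1/\alpha,1/\delta)$ gates.
\end{theorem}

For fixed $\delta$, taking $\alpha$ of order $\sqrt{\Lambda/n}$ and squaring gives \eqref{eq:new}. The next result shows that no learner does better, even if its predictor may read all $d$ qubits.

\begin{proposition}\label{prop:lower}
Let $1\le k\le d$, $0<\epsilon\le1/64$, $0<\delta\le1/4$ and $0\le\lambda\le1/2$. Then $\bar n(\epsilon,\delta,\lambda)=\Omega\big(\frac{\lambda+\epsilon}{\epsilon^2}(\Lambda+\log\frac1\delta)\big)$.
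\end{proposition}

\begin{corollary}\label{cor:main}
In the same range of parameters,
\begin{equation}\label{eq:tight}
\bar n(\epsilon,\delta,\lambda)=\Theta\left(\frac{\lambda+\epsilon}{\epsilon^2}\Big(4^k+\log\binom dk+\log\frac1\delta\Big)\right).
\end{equation}
For each fixed $\delta$, the same holds for $n(\epsilon,\delta,\lambda)$. Uniformly in $\delta$,
\begin{equation}\label{eq:hard}
n(\epsilon,\delta,1/2)=O\left(\frac1{\epsilon^2}\Big(4^k\log\frac1\delta+\min\Big\{4^k,\log\frac1\delta\Big\}\log\binom dk\Big)\right).
\end{equation}
\end{corollary}

Up to a constant, \eqref{eq:hard} never exceeds the sample size required by \eqref{eq:old}. We do not claim that \eqref{eq:hard} is tight as $\delta\to0$.

\begin{proposition}\label{prop:single}
Let $\epsilon\le1/64$. An $(\epsilon,1/4,1/2)$-learner that measures its $n$ samples one at a time, possibly adaptively, and keeps only classical memory between them has $n=\Omega(8^k/\epsilon^2)$.
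\end{proposition}

The algorithm of \citet{HS23} is of this kind, so it cannot attain \eqref{eq:old} when, for example, $k=d$ is large. The concentration step in their Theorem~2 treats the shadow estimates as bounded by a constant, whereas the single-qubit shadow estimate of a weight-$k$ Pauli operator has second moment $3^k$. We do not use that theorem. Both propositions are proved in Appendix~\ref{app:lower}.

\subsection{Scoring a Subsystem}
For a $k$-element set $J$, let $\omega_J$ be the marginal of $\omega$ on the qubits in $J$ and the label. It lives on a space $A$ of dimension $D=2^{k+1}$. For any $\sigma\in\cD(A)$ and any measurement $\cM$ on $k$ qubits, define $L_\sigma(\cM)$ as in \eqref{eq:loss}. Put
\[
F_\sigma=-\tr_{\mathrm{label}}[(I\otimes Z)\sigma],\qquad h(\sigma)=\min_{\cM}\sqrt{L_\sigma(\cM)} .
\]
Since $L_\sigma(\cM)=\frac12(1-\tr[GF_\sigma])$, the minimum is attained by the Helstrom measurement $\cM_\sigma$, whose effect $M_1$ projects onto the positive eigenspaces of $F_\sigma$. Therefore
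\begin{equation}\label{eq:score}
h(\sigma)^2=\tfrac12\big(1-\|F_\sigma\|_1\big),\qquad \sqrt{\opt}=\min_Jh(\omega_J),
\end{equation}
as in \citet{HS23}. We work with the square root of the loss because of the next lemma.

\begin{lemma}\label{lem:lip}
The functions $\sigma\mapsto\sqrt{L_\sigma(\cM)}$ and $h$ are $1$-Lipschitz in the Bures distance.
\end{lemma}
\begin{proof}
Let $C=(I+G\otimes Z)/2$, so that $0\le C\le I$. For any purification $z$ of $\sigma$ we have $\sqrt{L_\sigma(\cM)}=\|C^{1/2}z\|$, which is $1$-Lipschitz in $z$. Apply this to a closest pair of purifications. A minimum of $1$-Lipschitz functions is $1$-Lipschitz.
\end{proof}

\subsection{Reversible Tomography}
Let $A'$ be a copy of $A$, let $m=D^2$, and let $c_r=\binom{r+m-1}{r}$ be the dimension of $\Sym^r(A\otimes A')$. For a unit vector $z\in A\otimes A'$ put $\sigma_z=\tr_{A'}\proj z$. Integrals $dz$ are over the uniform probability measure on the unit sphere. The next lemma restates the estimator of \citet{PSTW25} as an operator identity. We need this form because our samples do not stay independent.

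\begin{lemma}\label{lem:povm}
For each $r\ge1$ there is a POVM $E_r$ on $A^{\otimes r}$ with outcomes in $\cD(A)$ and the following properties. For every bounded measurable $f$, the operator $E_r[f]:=\int f\,dE_r$ commutes with permutations of the copies and satisfies
\begin{equation}\label{eq:povm}
(E_r[f]\otimes I)\,\phi=c_r\int f(\sigma_z)\,\proj z^{\otimes r}\phi\,dz,\qquad\phi\in\Sym^r(A\otimes A').
\end{equation}
For $r\ge2$, the outcome $\sigma$ on input $\tau^{\otimes r}$ satisfies
\begin{equation}\label{eq:tail}
\PP\{B(\sigma,\tau)>t\}\le2^me^{-rt^2/6}.
\end{equation}
\end{lemma}

During the search we never read the estimate $\sigma$. We use the following operation instead.

\begin{definition}[Probe]
Let $0\le P\le I$. Let $U$ be a unitary on the data and on ancillas in state $\ket0$ that writes the result of the measurement $\{P,I-P\}$ into a flag qubit. To \emph{probe with $P$}, apply $U$ and measure the flag. If it shows the outcome $I-P$, apply $U^\dagger$ and measure whether all ancillas are back in $\ket0$. If they are, the probe is \emph{silent}. In every other case it \emph{fires}.
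\end{definition}

Let $\Pi_{\mathrm{no}}$ be the projector onto the flag value for $I-P$. A silent probe has the single Kraus operator $\bra0U^\dagger\Pi_{\mathrm{no}}U\ket0=I-P$, whichever $U$ is used. We will take $P=E_n[p]$. In words, $U$ runs the tomography and then tosses a coin of bias $p(\sigma)$.

Call $p:\cD(A)\to(0,1]$ \emph{$\beta$-smooth} if $\log p$ is $\beta$-Lipschitz in the Bures distance. The following lemma is the core of the paper. Part (a) says that leaving out one sample changes a smooth test very little, relative to its firing probability. Part (b) says that the estimate behind a firing is accurate as long as the sample left out is intact.

\begin{lemma}\label{lem:key}
Let $p$ be $\beta$-smooth and suppose that
\[
\eta:=\frac{D}{\sqrt n}+\frac{\beta}{2n}\le1 .
\]
Let $R$ be any finite-dimensional space and let $\phi\in\Sym^n(A\otimes R)$, not necessarily normalized. Let $P=E_n[p]$ act on the $A$-parts of all copies, and let $Q=E_{n-1}[p]$ act on the $A$-parts of copies $2,\dots,n$. Put $w=\bra\phi P\ket\phi$.
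\begin{enumerate}
\item[(a)] We have $\|Q^{-1/2}(Q-P)\phi\|^2\le2\eta^2w$.
\item[(b)] Let $\psi\in A\otimes R$ be a unit vector with marginal $\psi_A$. Let $\Pi=I-\proj\psi$ act on the first copy, and let $g(\sigma)=B(\sigma,\psi_A)$. Then
\[
\bra\phi E_n[pg^2]\ket\phi\le8\big(\|Q^{1/2}\Pi\phi\|^2+\eta^2w\big).
\]
\end{enumerate}
\end{lemma}

Here $Q$ is invertible because $Q\ge(\min p)I$. We also need a circuit for the probes. \citet{PSTW25} note that Hayashi's measurement was not known to be efficient, so we supply one.

\begin{lemma}\label{lem:circuit}
Let $p:\cD(A)\to[0,1]$ be $\kappa$-Lipschitz in the Bures distance, with $\kappa\ge1$, and computable in time polynomial in $D$ and the number of bits of precision. Then $\{E_n[p],I-E_n[p]\}$ can be implemented, up to error $\zeta$ in operator norm, with $\mathrm{poly}(n,D,\log(\kappa/\zeta))$ gates. With $\mathrm{poly}(n,D,\log(1/\zeta))$ gates one can also sample the outcome of $E_n$ to within distance $\zeta$, except with probability $\zeta$.
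\end{lemma}

The proofs of Lemmas~\ref{lem:povm}--\ref{lem:circuit} are in Appendix~\ref{app:lemmas}.

\subsection{Searching over the Subsystems}
Number the $k$-element sets $1,\dots,K$, and write $\omega_1,\dots,\omega_K$ for the marginals. Given a threshold $\theta$ and an accuracy $\alpha\in(0,1]$, define
\begin{equation}\label{eq:p}
\beta=\frac{\log(16K)}{\alpha},\qquad p(\sigma)=\exp\big(-\beta\max\{0,\,h(\sigma)-\theta-\alpha\}\big).
\end{equation}
By Lemma~\ref{lem:lip}, $p$ is $\beta$-smooth. Let $P_j$ be $E_n[p]$ acting on the $j$th subsystem of $n$ samples. A \emph{sweep} probes the same $n$ samples with $P_1,\dots,P_K$ in turn. It returns the index of the first probe that fires, if there is one.

\begin{theorem}\label{thm:sweep}
Suppose that $\min_jh(\omega_j)\le\theta$ and $n\ge\big(48^2D^2+24\log(16K)\big)/\alpha^2$. With probability at least $3/4$, the sweep returns an index $j$ with $h(\omega_j)\le\theta+3\alpha$.
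\end{theorem}

\subsection{Proof of Theorem~\ref{thm:sweep}}
The assumption on $n$ gives $\eta\le\alpha/48+\alpha/48=\alpha/24$. Fix a purification $\psi$ of $\omega$. The unnormalized state after $j$ silent probes is $\phi_j$, where
\[
\phi_0=\psi^{\otimes n},\qquad\phi_j=(I-P_j)\phi_{j-1}.
\]
Each $P_j$ commutes with permutations of the copies, so each $\phi_j$ is symmetric. Lemma~\ref{lem:key} therefore applies at step $j$, with $A$ the $j$th subsystem and $R$ everything else. Let $Q_j$ be the corresponding operator on copies $2,\dots,n$. Let $\Pi=I-\proj\psi$ act on the first copy, and put
\[
w_j=\bra{\phi_{j-1}}P_j\ket{\phi_{j-1}},\qquad e_j=\|\Pi\phi_j\|^2,\qquad u_j=\|Q_j^{1/2}\Pi\phi_{j-1}\|^2 .
\]
The sweep returns $j$ with probability
\[
\|\phi_{j-1}\|^2-\|\phi_j\|^2=\bra{\phi_{j-1}}2P_j-P_j^2\ket{\phi_{j-1}}\in[w_j,2w_j].
\]
In particular $\sum_jw_j\le1$.

\paragraph*{Bounding the damage}
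Since $\Pi$ commutes with $Q_j$,
\[
\Pi\phi_j=(I-Q_j)\Pi\phi_{j-1}+Q_j^{1/2}y_j,\qquad y_j:=\Pi\,Q_j^{-1/2}(Q_j-P_j)\phi_{j-1}.
\]
Lemma~\ref{lem:key}(a) gives $\|y_j\|^2\le2\eta^2w_j$. The map $V(x,y)=(I-Q_j)^{1/2}x+Q_j^{1/2}y$ satisfies $VV^\dagger=I$, so it is a contraction. Apply it to $x=(I-Q_j)^{1/2}\Pi\phi_{j-1}$ and $y=y_j$ to get
\[
e_j\le e_{j-1}-u_j+2\eta^2w_j .
\]
As $e_0=0$, summing over $j$ yields
\begin{equation}\label{eq:energy}
\max_je_j\le2\eta^2,\qquad\sum_ju_j\le2\eta^2 .
\end{equation}

\paragraph*{Bad probes rarely fire}
Let $g_j(\sigma)=B(\sigma,\omega_j)$, and call $j$ bad if $h(\omega_j)>\theta+3\alpha$. For bad $j$, the inequality $g_j(\sigma)\le\alpha$ forces $h(\sigma)>\theta+2\alpha$. Hence $p\le e^{-\beta\alpha}+pg_j^2/\alpha^2$ everywhere. By Lemma~\ref{lem:key}(b) and \eqref{eq:energy}, a bad index is returned with probability at most
\[
2\sum_{j\text{ bad}}w_j\le2Ke^{-\beta\alpha}+\frac{16}{\alpha^2}\sum_j(u_j+\eta^2w_j)\le\frac18+\frac{48\eta^2}{\alpha^2}.
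\]

\paragraph*{Some probe fires}
Take $j$ with $h(\omega_j)\le\theta$. Then $p=1$ wherever $g_j\le\alpha$, so $1-p\le g_j^2/\alpha^2$. Apply Lemma~\ref{lem:key}(b) with the constant function $1$ in place of $p$. All probes are silent with probability at most
\[
\|\phi_j\|^2\le\bra{\phi_{j-1}}I-P_j\ket{\phi_{j-1}}\le\frac{8(e_{j-1}+\eta^2)}{\alpha^2}\le\frac{24\eta^2}{\alpha^2}.
\]
The total failure probability is at most $1/8+72/24^2=1/4$.\hfill$\square$

\subsection{Locating the Optimal Loss}
The sweep needs a threshold close to $\sqrt{\opt}$. We find one by bisection.

\begin{lemma}\label{lem:value}
For $\alpha\in(0,1)$ and $\delta\in(0,1/4]$, one can find $\theta$ such that $\sqrt{\opt}\le\theta\le\sqrt{\opt}+\alpha$ with probability at least $1-\delta$. This takes at most $O((\Lambda+\log\frac1\delta)/\alpha^2)$ samples and $K\,\mathrm{poly}(1/\alpha)/\delta$ probes.
\end{lemma}
\begin{proof}
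Write $v=\sqrt{\opt}$. Suppose that $v$ lies in an interval with midpoint $x$ and length $\ell$. We show how to discard a quarter of it with error probability at most $\delta'$.

Let $f(\sigma)$ be $1$ if $h(\sigma)\le x-\ell/8$, be $0$ if $h(\sigma)\ge x+\ell/8$, and be affine in $h(\sigma)$ in between. Let $S_j$ be $E_n[f]$ on the $j$th subsystem, and let $S=\frac1K\sum_jS_j$. Draw $n$ new samples, with purification $\phi$, and probe them with $S$ up to $T$ times. If a probe fires, discard the top quarter of the interval. Otherwise discard the bottom quarter. Put $\zeta=2^me^{-n\ell^2/384}$, which is \eqref{eq:tail} at $t=\ell/8$. An error can occur in two cases.

If $v>x+\ell/4$, then $\bra\phi S_j\ket\phi\le\zeta$ for every $j$. A probe then fires with probability $1-\bra\phi(I-S)^{2T}\ket\phi\le2T\zeta$.

If $v<x-\ell/4$, then $\|(I-S_j)\phi\|^2\le\zeta$ for some $j$. From $S_j^2\le KS$ we get
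\[
\|(I-S)^TS_j\|^2\le K\max_{0\le s\le1}s(1-s)^{2T}\le\frac K{2T}.
\]
Writing $\phi=S_j\phi+(I-S_j)\phi$, we see that all probes are silent with probability $\|(I-S)^T\phi\|^2\le K/T+2\zeta$.

Choose $T=\lceil2K/\delta'\rceil$ and $n=O((m+\log(K/\delta'))/\ell^2)$ so that $\zeta\le\delta'/(4T)$. Both error probabilities are then at most $\delta'$.

Start from $[0,1]$, perform $\lceil\log_{4/3}(1/\alpha)\rceil$ such steps, and output the right endpoint. The $i$th step from the end has $\ell\ge(4/3)^{i-1}\alpha$, and we give it $\delta'=2^{-i}\delta$. The total number of samples is of order
\[
\frac1{\alpha^2}\sum_{i\ge1}\Big(\frac9{16}\Big)^i\Big(\Lambda+\log\frac1\delta+i\Big).
\]
This is the stated bound. The bound on the probes follows from $2^i\le\mathrm{poly}(1/\alpha)$.
\end{proof}

\subsection{Algorithm and Proof of the Main Theorem}\label{sec:alg}
Algorithm~\ref{alg:main} finds a threshold, and then repeats the sweep until its answer passes a check on new samples.

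\begin{algorithm}[ht]
\caption{Learning $k$-qubit measurements by reversible tomography}\label{alg:main}
\DontPrintSemicolon
\KwIn{$k$, $\alpha$, $\delta$, and access to samples.}
\KwOut{A $k$-qubit measurement $\hat\cM$.}
Set $\alpha_0=\alpha/6$ and $r=\lceil\log_2(3/\delta)\rceil$.\;
Find $\theta$ by Lemma~\ref{lem:value}, with accuracy $\alpha_0$ and failure probability $\delta/3$.\;
\For{$i=1,\dots,r$}{
Run the sweep of Theorem~\ref{thm:sweep} on new samples, with threshold $\theta$ and accuracy $\alpha_0$.\;
\If{it returns a set $J$}{
Apply the tomography of Lemma~\ref{lem:povm} to new copies of $\omega_J$, enough that its outcome $\sigma$ has $B(\sigma,\omega_J)\le\alpha_0/2$ except with probability $\delta/(3r)$.\;
\lIf{$h(\sigma)\le\theta+4\alpha_0$}{\KwRet $\cM_\sigma$ acting on $J$}
}
}
\KwRet a constant predictor.\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
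Except with probability $2\delta/3$, the threshold meets the guarantee of Lemma~\ref{lem:value} and every estimate $\sigma$ in the loop has the stated accuracy. In that event Lemma~\ref{lem:lip} shows that a predictor returned from the loop satisfies
\[
\sqrt{L_\omega(\hat\cM)}\le h(\sigma)+\tfrac12\alpha_0\le\theta+\tfrac92\alpha_0\le\sqrt{\opt}+\tfrac{11}2\alpha_0<\sqrt{\opt}+\alpha .
\]
Given a correct threshold, a round whose sweep and tomography both succeed has $h(\sigma)\le\theta+\frac72\alpha_0$, and so it returns. This has probability at least $\frac34\cdot\frac{11}{12}>\frac12$, whatever happened in earlier rounds. Hence the loop ends without returning with probability at most $2^{-r}\le\delta/3$. This proves correctness.

The number of rounds is at most $r$, and its expectation is at most $2+r\delta/3\le3$. By Theorem~\ref{thm:sweep} and \eqref{eq:tail}, each round draws $O((\Lambda+\log\frac1\delta)/\alpha^2)$ samples. Together with Lemma~\ref{lem:value}, this gives both sample bounds.

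The number of probes is $N\le K\,\mathrm{poly}(1/\alpha,1/\delta)$. The functions $p$ and $f$ are Lipschitz, and \eqref{eq:score} makes them efficiently computable, so Lemma~\ref{lem:circuit} applies. The measurement $\{S,I-S\}$ is performed by choosing $j$ uniformly and swapping its qubits into place. If each effect is implemented with error $\zeta$, the state after $t$ silent probes is off by at most $t\zeta$. The distribution of all the probe results then changes by $O(N^2\zeta)$. The cost is polynomial in $\log(1/\zeta)$, so we can make these errors smaller than $\delta/2$ and run the ideal algorithm with $\delta/2$. Rounding errors in $h(\sigma)$ and $\cM_\sigma$ fit in the slack $\alpha_0/2$ left above.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Take $\alpha=\sqrt{\lambda+\epsilon}-\sqrt\lambda\ge\epsilon/(2\sqrt{\lambda+\epsilon})$. If $\opt\le\lambda$, then $(\sqrt{\opt}+\alpha)^2\le\opt+\epsilon$. Theorem~\ref{thm:main} and Proposition~\ref{prop:lower} now give \eqref{eq:tight} and the claim for fixed $\delta$. Theorem~\ref{thm:main} also gives \eqref{eq:hard} when $\log\frac1\delta\le4^k$.

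For $\log\frac1\delta>4^k$ we use classical shadows \citep{HKP20}: any $N$ observables of norm at most one, each acting on $k+1$ qubits, can be estimated to within $\epsilon/4$ from $O(4^k\epsilon^{-2}\log(N/\delta))$ copies, with failure probability $\delta$. Take a $\frac12$-net, in operator norm, of the Hermitian contractions on $k$ qubits, of size at most $5^{4^k}$. For Hermitian $X$ we have $\|X\|_1\le2\max_G|\tr[GX]|$, with $G$ ranging over the net. Estimate $\tr[GF_{\omega_J}]$ for all $J$ and all $G$ in the net. For each $J$ choose a Hermitian $\hat F_J$ that agrees with these estimates to within $\epsilon/4$. Then $\|\hat F_J-F_{\omega_J}\|_1\le\epsilon$. All losses are now known to within $\epsilon/2$, and the minimizer of the estimated loss has excess loss at most $\epsilon$. The number of samples is $O(4^k\epsilon^{-2}(\Lambda+\log\frac1\delta))$, which is within \eqref{eq:hard} in this case.
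\end{proof}

\section*{Discussion and Future Directions}
At fixed confidence, learning $k$-qubit measurements costs the same as learning classical juntas, except that $2^k$ becomes $4^k$. The incompatibility of measurements on overlapping subsystems costs only a constant factor. The sweep uses nothing about $h$ except that it is Lipschitz. It therefore also selects the best subsystem for other bounded losses, or for a restricted family of $k$-qubit measurements.

Two questions remain open here. We proved the additive term $\log\frac1\delta$ in \eqref{eq:tight} for the expected number of samples, and not for a number fixed in advance. For learners without quantum memory, Proposition~\ref{prop:single} gives a lower bound, but we have not determined the joint dependence on $k$ and $d$.

\appendices
\section{Proofs of the Technical Lemmas}\label{app:lemmas}
We identify vectors in $(A\otimes A')^{\otimes r}$ with operators on $A^{\otimes r}$ in the usual way. Then $X\otimes I$ acts as left multiplication by $X$, and $\sigma_z=zz^\dagger$. The subspace $\Sym^r(A\otimes A')$ becomes the algebra $\mathcal A_r$ of operators that commute with permutations of the copies. By Schur--Weyl duality, $\mathcal A_r$ is spanned by the operators $U^{\otimes r}$ with $U$ unitary. It is also spanned by the $\tau^{\otimes r}$ with $\tau\in\cD(A)$. Every positive $\varrho\in\mathcal A_r$ has a purification in $\Sym^r(A\otimes A')$, namely $\sqrt\varrho$.

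\subsection{Proof of Lemma~\ref{lem:povm}}
View $T_r[f]=c_r\int f(\sigma_z)\proj z^{\otimes r}dz$ as a linear map on $\mathcal A_r$. The substitution $z\mapsto zU$ preserves both $dz$ and $\sigma_z$. So $T_r[f]$ commutes with right multiplication by $U^{\otimes r}$, and hence with right multiplication by every element of $\mathcal A_r$. It is therefore left multiplication by $E_r[f]:=T_r[f](I)\in\mathcal A_r$. This is \eqref{eq:povm}. The maps $T_r[f]$ form a POVM on the symmetric subspace, and left multiplication is a faithful unital $*$-representation of $\mathcal A_r$. Hence $E_r$ is a POVM.

Let $y\in A\otimes A'$ purify $\tau$. By \eqref{eq:povm}, the outcome on $\tau^{\otimes r}$ is distributed as $\sigma_z$, where $z$ has density $c_rX^r$ and $X=|\langle z|y\rangle|^2$. Let $s=\lfloor r/2\rfloor\ge r/3$. Then
\[
\EE X^{-s}=\frac{c_r}{c_{r-s}}=\prod_{i=1}^{m-1}\frac{r+i}{r-s+i}\le2^m .
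\]
By \eqref{eq:burespure}, $B(\sigma_z,\tau)>t$ implies $X<1-t^2/2\le e^{-t^2/2}$. Markov's inequality gives \eqref{eq:tail}.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:key}}
We may assume $\|\phi\|=1$. The marginal of $\phi$ on $A^{\otimes n}$ lies in $\mathcal A_n$. Let $\phi'\in\Sym^n(A\otimes A')$ be a purification of it. Any quantity defined by operators on $A^{\otimes n}$ is the same for $\phi$ and $\phi'$. For a unit vector $z\in A\otimes A'$, define
\[
\Phi(z)=\big(I\otimes\bra z^{\otimes(n-1)}\big)\phi',\qquad a(z)=\langle z|\Phi(z)\rangle=\langle z^{\otimes n}|\phi'\rangle,\qquad b(z)=\Phi(z)-a(z)z .
\]
Thus $b(z)$ is orthogonal to $z$. In integrals over $z$ we write $p$ for $p(\sigma_z)$. By \eqref{eq:povm}, $w=c_n\int p|a|^2dz$, and $w>0$. Also
\[
c_n=(1+\mu)c_{n-1},\qquad\mu:=\frac{m-1}{n}\le\eta^2\le1 .
\]

\paragraph*{A weighted de Finetti inequality}
Both parts rest on the estimate
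\begin{equation}\label{eq:definetti}
c_n\int p\,\|b\|^2dz\le\eta^2w .
\end{equation}
The function $a$ is a homogeneous polynomial of degree $n$ in $\bar z$. It is therefore harmonic on $\CC^m=\mathbb R^{2m}$, and the Laplacian of the unit sphere satisfies $\Delta a=-n(n+2m-2)a$. Since $\phi'$ is symmetric, the derivative of $a$ along a tangent vector $v$ is $n\langle v|\Phi\rangle$.

Let $v_1,\dots,v_{m-1}$ be a complex orthonormal basis of $z^\perp$. The vectors $iz$, $v_l$ and $iv_l$ form a real orthonormal basis of the tangent space at $z$. Summing over them gives $\|\nabla a\|^2=n^2(|a|^2+2\|b\|^2)$. Consequently
\[
\Delta|a|^2=2\|\nabla a\|^2-2n(n+2m-2)|a|^2=4n^2\big(\|b\|^2-\mu|a|^2\big).
\]
A tangent vector has $\mathrm{Re}\langle v|z\rangle=0$, so the derivative of $|a|^2$ along $v$ is $2n\,\mathrm{Re}(\bar a\langle v|b\rangle)$. Hence $\|\nabla|a|^2\|\le2n|a|\|b\|$.

We have $B(\sigma_z,\sigma_{z'})\le\|z-z'\|$. So $p$ is Lipschitz on the sphere, and $\|\nabla p\|\le\beta p$ almost everywhere. Integration by parts gives
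\[
4n^2\int p\big(\|b\|^2-\mu|a|^2\big)dz=-\int\nabla p\cdot\nabla|a|^2\,dz\le2n\beta\int p\,|a|\,\|b\|\,dz .
\]
Put $x=\big(\int p\|b\|^2dz/\int p|a|^2dz\big)^{1/2}$. The Cauchy--Schwarz inequality yields $x^2\le\mu+\frac\beta{2n}x$. Thus $x\le\sqrt\mu+\frac\beta{2n}\le\eta$, which is \eqref{eq:definetti}.

\paragraph*{Part (a)}
It suffices to treat $\phi'$. The space $W=(A\otimes A')\otimes\Sym^{n-1}(A\otimes A')$ contains $\phi'$ and $P\phi'$, and it is invariant under $Q$. For $\xi\in W$ let $\Xi(z)=(I\otimes\bra z^{\otimes(n-1)})\xi$. Using \eqref{eq:povm} with $r=n-1$ and with $r=n$,
\begin{align*}
\bra\xi(Q-P)\ket{\phi'}&=c_{n-1}\int p\,\langle\Xi|\Phi\rangle\,dz-c_n\int p\,a\,\langle\Xi|z\rangle\,dz\\
&=c_{n-1}\int p\,\langle\Xi\,|\,b-\mu az\rangle\,dz .
\end{align*}
Moreover $\bra\xi Q\ket\xi=c_{n-1}\int p\|\Xi\|^2dz$. By Cauchy--Schwarz and \eqref{eq:definetti},
\[
|\bra\xi(Q-P)\ket{\phi'}|^2\le\bra\xi Q\ket\xi\;c_{n-1}\int p\big(\|b\|^2+\mu^2|a|^2\big)dz\le2\eta^2w\,\bra\xi Q\ket\xi .
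\]
The choice $\xi=Q^{-1}(Q-P)\phi'\in W$ proves (a).

\paragraph*{Part (b)}
Measure the $A$-parts of copies $2,\dots,n$ of $\phi$ with $E_{n-1}$. Let $\nu$ be the law of the outcome $\sigma$. Let $\tilde\tau_\sigma\in\cD(A\otimes R)$ be the conditional state of the first copy, and let $\tau_\sigma$ be its marginal on $A$. We compare $\tau_\sigma$ first with $\psi_A$ and then with $\sigma$. By \eqref{eq:burespure} and monotonicity,
\begin{equation}\label{eq:b1}
\int p(\sigma)B(\tau_\sigma,\psi_A)^2d\nu\le2\int p(\sigma)\tr[\Pi\tilde\tau_\sigma]\,d\nu=2\|Q^{1/2}\Pi\phi\|^2 .
\end{equation}
The law $\nu$ and the states $\tau_\sigma$ can equally be computed from $\phi'$. By \eqref{eq:povm} they arise as follows. Draw $z$ with density $c_{n-1}\|\Phi(z)\|^2$, set $\sigma=\sigma_z$, and leave the first copy in the pure state $\Phi(z)/\|\Phi(z)\|$. If $\tau'_z$ is the marginal of this state on $A$, then $\tau_\sigma=\EE[\tau'_z\mid\sigma_z=\sigma]$. By \eqref{eq:burespure}, $B(\tau'_z,\sigma_z)^2\le2\|b\|^2/\|\Phi\|^2$. Convexity of $B^2$ and \eqref{eq:definetti} give
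\begin{equation}\label{eq:b2}
\int p(\sigma)B(\tau_\sigma,\sigma)^2d\nu\le2c_{n-1}\int p\|b\|^2dz\le2\eta^2w .
\end{equation}
The triangle inequality, with \eqref{eq:b1} and \eqref{eq:b2}, shows that $\int pg^2d\nu\le4(\|Q^{1/2}\Pi\phi\|^2+\eta^2w)$. Finally $c_n|a|^2\le2c_{n-1}\|\Phi\|^2$, so $\bra\phi E_n[pg^2]\ket\phi\le2\int pg^2d\nu$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:circuit}}
\begin{fact}[\citealp{TWZ25}; Theorem 1.1 of \citealp{PSTW25}]
There is a channel that maps $\tau^{\otimes n}$, for every $\tau\in\cD(A)$, to the average of $\proj y^{\otimes n}$ over uniformly random purifications $y\in A\otimes A'$ of $\tau$. It can be implemented to diamond distance $\zeta$ with $\mathrm{poly}(n,\log D,\log(1/\zeta))$ gates.
\end{fact}

Permute the copies at random, apply this channel, and then measure with $\{c_n\proj z^{\otimes n}dz\}$. The states $\tau^{\otimes n}$ span $\mathcal A_n$, so for every input the state before the measurement is supported on the symmetric subspace. The effects of the whole procedure lie in $\mathcal A_n$. They have the same expectations as those of $E_n$ on all $\tau^{\otimes n}$, so they are equal to them. It remains to implement the last measurement on $\Sym^n(\CC^m)$. We do this by simulating heterodyne detection of $m$ bosonic modes.

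For a vector $\mathbf j=(j_1,\dots,j_m)$ of nonnegative integers with sum $t$, let $\ket{S_{\mathbf j}}\in\Sym^t(\CC^m)$ be the uniform superposition of the strings in which each symbol $l$ occurs $j_l$ times. Then
\[
\ket{S_{\mathbf j}}=\sum_l\sqrt{j_l/t}\;\ket l\ket{S_{\mathbf j-\mathbf e_l}} .
\]
Given counters holding $\mathbf j$, prepare $\sum_l\sqrt{j_l/t}\ket l$ in a new register, and decrement counter $l$ controlled on that register. Repeating this for $t=n,\dots,1$ clears the counters and produces $\ket{S_{\mathbf j}}$. The inverse circuit maps any $\phi=\sum\phi_{\mathbf j}\ket{S_{\mathbf j}}$ to $\sum\phi_{\mathbf j}\ket{\mathbf j}$.

Next apply to each counter the isometry
\begin{equation}\label{eq:mode}
\ket j\longmapsto\sqrt{x^je^{-x}/j!}\;e^{-ij\vartheta}\ \in\ L^2\Big([0,\infty)\times[0,2\pi),\ \frac{dx\,d\vartheta}{2\pi}\Big).
\end{equation}
With $y_l=\sqrt{x_l}\,e^{i\vartheta_l}$, the resulting wave function is $e^{-\|y\|^2/2}\langle y^{\otimes n}|\phi\rangle/\sqrt{n!}$. The underlying measure is a multiple of Lebesgue measure on $\CC^m$. If we measure $y$, then $z=y/\|y\|$ has the required density $c_n|\langle z^{\otimes n}|\phi\rangle|^2$, and $\|y\|^2$ has the Gamma distribution of shape $n+m$.

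To discretize \eqref{eq:mode}, cut $x$ off at $b$ and use $2^b$ cells for each of $x$ and $\vartheta$. Controlled on $j$, prepare the square roots of the cell probabilities of $x$. The distribution function is the explicit sum $1-e^{-x}\sum_{i\le j}x^i/i!$, so this can be done one bit at a time with $\mathrm{poly}(n,b)$ gates \citep{GR02}. Then apply the Fourier transform over $\mathbb Z_{2^b}$ to the counter, which produces the factor $e^{-ij\vartheta}$.

Viewed as step functions, the $n+1$ resulting states are within $2^{O(n)-\Omega(b)}$ of those in \eqref{eq:mode} in $L^2$. A bound of the same form holds for the isometry in operator norm, and the errors add over the $m$ counters. Rounding to a cell moves $y$ by $\sqrt m\,2^{-\Omega(b)}$, while $\PP\{\|y\|^2<t\}\le t$ for every $t>0$. So $b=O(n+\log(m\kappa/\zeta))$ bits determine $\sigma_z$ and $p(\sigma_z)$ to the stated accuracy, uniformly over inputs. A coin of bias $p(\sigma_z)$ completes the two-outcome measurement.\hfill$\square$

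\section{Proofs of the Lower Bounds}\label{app:lower}
The hard instances are randomly rotated reflections, as in lower bounds for tomography \citep{HHJWY17}, together with noisy parities.

\begin{fact}[\citealp{MM13}]\label{fact:haar}
There is a universal $C$ such that the following holds for Haar measure on the $N\times N$ unitary group with the Hilbert--Schmidt metric. Every smooth real $f$ satisfies
\[
\EE[f^2\log f^2]-\EE[f^2]\log\EE[f^2]\le\frac CN\,\EE\|\nabla f\|^2 .
\]
Every $\kappa$-Lipschitz $f$ satisfies $\PP\{f\ge\EE f+t\}\le e^{-Nt^2/(C\kappa^2)}$.
\end{fact}

Let $Z_1$ be $Z$ on the first qubit of an $N$-dimensional system of qubits, and let $G_U=UZ_1U^\dagger$. For a Hermitian contraction $H$, the function $U\mapsto\ntr[HG_U]$ has mean zero and is $2/\sqrt N$-Lipschitz. Hence, for a universal $c>0$,
\begin{equation}\label{eq:smallball}
\PP\big\{\ntr[HG_U]\ge1/2\big\}\le e^{-cN^2}.
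\end{equation}
For a reflection $G$ on $d$ qubits, meaning $G=G^\dagger$ and $G^2=I$, and for $0<\gamma\le1$, define the source
\[
\xi_G=2^{-d-1}(I-\gamma\,G\otimes Z).
\]
By \eqref{eq:loss}, a predictor $\hat G$ has loss $\frac12(1-\gamma\ntr[G\hat G])$ on it.

\subsection{Proof of Proposition~\ref{prop:lower}}
Fix an $(\epsilon,\delta,\lambda)$-learner that draws at most $n$ samples in expectation on every source. Put $s=\min\{1,2\lambda+32\epsilon\}$ and $\gamma=32\epsilon/s$. For a $k$-qubit reflection $G$ with $G\ket{0^d}=\ket{0^d}$, let
\[
\omega_G=(1-s)\proj{0^d}\otimes\proj1+s\,\xi_G .
\]
The predictor $G$ is optimal on both components, so $\opt=s(1-\gamma)/2\le\lambda$. A predictor $\hat G$ has excess loss at least $16\epsilon(1-\ntr[G\hat G])$. Success therefore implies $\ntr[G\hat G]\ge15/16$, and hence $\ntr[(G-\hat G)^2]\le1/8$.

Call a family $\cG$ of such reflections \emph{separated} if $\ntr[GG']<3/4$ for distinct members. Then $\ntr[(G-G')^2]>1/2$. By the triangle inequality, a successful output identifies $G$ within $\cG$.

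\paragraph*{The term $\Lambda$}
The $K$ products of $Z$ over $k$-element sets of qubits form a separated family. For $k\ge2$ there is a second one. A greedy choice based on \eqref{eq:smallball} gives at least $\exp(c4^{k-1})$ reflections $H$ on $k-1$ qubits with pairwise $\ntr[HH']<1/2$. The reflections $\proj0\otimes I+\proj1\otimes H$ are then separated.

Let $\cG$ be either family. We can simulate a sample of $\omega_G$ by tossing a coin and using a copy of $\xi_G$ with probability $s$. The learner then uses at most $sn$ such copies in expectation. Stop it if it needs more than $t=\lfloor4sn\rfloor$ of them. By Markov's inequality, we obtain a POVM $\{N_G\}$ that identifies $G$ from $\xi_G^{\otimes t}$ with probability at least $1/2$. Let $W_G=(I-\gamma G\otimes Z)^{\otimes t}$, so that $\ntr[W_G^2]=(1+\gamma^2)^t$. Using Cauchy--Schwarz twice and $N_G^2\le N_G$,
\[
\frac12\le\frac1{|\cG|}\sum_G\ntr[N_GW_G]\le\frac{(1+\gamma^2)^{t/2}}{|\cG|}\sum_G\sqrt{\ntr N_G}\le\sqrt{\frac{(1+\gamma^2)^t}{|\cG|}} .
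\]
Therefore
\begin{equation}\label{eq:lb1}
4ns\gamma^2\ge\log|\cG|-\log4 .
\end{equation}

\paragraph*{The term $\log\frac1\delta$}
Use the separated pair $\{I,Z_1\}$. The two sources are diagonal, so they are classical distributions $q_+$ and $q_-$. They agree when the first bit is $0$, and
\[
b:=\sum_x\sqrt{q_+(x)q_-(x)}=1-\frac s2+\frac s2\sqrt{1-\gamma^2}\ge1-\frac{s\gamma^2}2\ge e^{-s\gamma^2}.
\]
Let $q_*=\sqrt{q_+q_-}/b$, which is also a source. Record a run of the learner by the classical values of its $T$ samples and by the member of the pair that it identifies. The probability of a record is the product of the probabilities of its samples, times a factor that does not depend on the source. So the laws $\PP_\pm$ of the record satisfy
\[
\sum\sqrt{\PP_+\PP_-}=\EE_{q_*}\big[b^T\big]\ge b^n
\]
by Jensen's inequality. Grouping records by the final answer and using Cauchy--Schwarz bounds the left side by $2\sqrt{\delta(1-\delta)}$. Since $\delta\le1/4$,
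\begin{equation}\label{eq:lb2}
ns\gamma^2\ge\frac12\log\frac1{4\delta(1-\delta)}=\Omega\Big(\log\frac1\delta\Big).
\end{equation}

Inequality \eqref{eq:lb2} absorbs the constant in \eqref{eq:lb1}, and also the term $4^k$ when $k=1$. Hence $ns\gamma^2=\Omega(\Lambda+\log\frac1\delta)$. Finally $1/(s\gamma^2)=s/(32\epsilon)^2$ and $s\ge\lambda+\epsilon$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:single}}
The corresponding bound for tomography is due to \citet{CHLLS23}; see \citet{KLMR26} and \citet{NZ26} for extensions. We bound the Fisher information, as the last of these works does. We then pass to mutual information through a log-Sobolev inequality, an idea used by \citet{ALPC19}.

Let $N=2^k$ and $\gamma=32\epsilon\le1/2$. Use the source $\xi_{G_U}$, with $U$ Haar distributed on the first $k$ qubits. A nonzero effect $E$ on one sample has probability
\[
q_U(E)=\ntr E-\gamma\ntr[E(G_U\otimes Z)]\ge\tfrac12\ntr E .
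\]
Along a tangent direction of Hilbert--Schmidt norm one, the derivative of $G_U$ has operator norm at most $2$. Hence $\|\nabla\log q_U(E)\|\le4\gamma$.

Let $X$ be the full classical transcript, with law $\PP_U$. We write sums over transcripts; for continuous outcomes, use densities with respect to the law at $\gamma=0$. The vector $\nabla\log\PP_U(X)$ is a sum of $n$ terms of the above form. Each has conditional mean zero given $U$ and the past. Therefore
\[
\sum_x\big\|\nabla\sqrt{\PP_U(x)}\big\|^2=\tfrac14\,\EE\|\nabla\log\PP_U(X)\|^2\le4n\gamma^2 .
\]
Apply Fact~\ref{fact:haar} to $f(U)=\sqrt{\PP_U(x)}$ and sum over $x$. This gives $I(U;X)\le4Cn\gamma^2/N$.

The output $\hat G$ satisfies $\ntr[G_U\hat G]\ge1/2$ with probability at least $3/4$. If $U$ and $X$ were independent, this event would have probability at most $e^{-cN^2}$, by \eqref{eq:smallball} applied to the normalized partial trace of $\hat G$. Data processing for relative entropy gives $I(U;X)\ge\frac34cN^2-\log2$. Thus $n=\Omega(N^3/\gamma^2)$ once $k$ exceeds a universal constant. Smaller $k$ are covered by Proposition~\ref{prop:lower}.\hfill$\square$

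\end{document}
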